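# The refractive index of a stigmergic trail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pheromone trails bend where the walking speed changes, and this is usually read as Fermat's principle of least time. We derive the law of refraction from the behavior of the agents, for a diffusing pheromone renewed by steady, two-way, mean-field traffic. Every smooth, local, isotropic rule with linearly stable straight trails determines an index $n(\nu)$, a function of the slowness $\nu$. In a slowly varying medium, thin closed trails descend the optical length $\int n\,d\ell$ by curvature flow, as long as that flow is smooth and embedded. At an abrupt interface of small contrast, Snell's law holds with the same index up to a cubic error. We compute $n$ for two rules, in explicit stable parameter ranges. For a noiseless form of the time-minimizing loop of Krishnan and Mahadevan, $n$ is never proportional to $\nu$. For agents that only follow Weber's law at a point ahead of them, with weak truncated noise, every smooth index, including Fermat's, results from a suitable speed-dependent marking rate.

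---

A trail of ants that passes from fast to slow ground has a kink, and the measured paths are consistent with least time [1]. On uniform ground a crooked trail straightens. Feynman attributed this to corner cutting [2], and Bruckstein proved it for a chain of pursuers [3]. A single ant, however, turns in response to relative differences in pheromone concentration [4], a signal that says nothing obvious about travel time.

Krishnan and Mahadevan [5] couple this steering law to a diffusing pheromone, and let each agent add a time-minimizing correction computed from adjoint equations. They observe straightening and refraction in simulations, and interpret both as motion by curvature in the metric $\nu\,d\ell$. This leaves two questions. Which metric does such a colony actually select? Must agents optimize anything for it to be Fermat's? Rigorous work on kinetic ant models treats instabilities and lanes in uniform media [6–8], and the control model of Ref. [9] treats choices among prescribed routes.

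Here we answer both questions for thin trails. Snell's law follows from locality, isotropy and stability, but its index depends on the behavior of the agents. Agents that minimize time can get the wrong index, and agents that minimize nothing can get Fermat's exactly.

Our method builds on the expansions used for the Allen–Cahn equation in uniform [10] and nonuniform [11] media, on the phase decomposition of nearly planar fronts [12,13], and on far-field matching [14]. The equations considered here are nonlocal, and we use neither an energy for them nor a comparison principle.

***Trail following by agents.*** We scale length and time so that the pheromone obeys

$$\partial_t\phi=\Delta\phi-\phi+\mathcal D[\phi,\nu],\tag{1}$$

where $\mathcal D$ is the deposit. As in Ref. [5], the agents are fast and see a frozen field. On its own time scale, an agent at $X$ with heading $\mathbf e=(\cos\Theta,\sin\Theta)$ obeys

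$$\begin{gathered}dX=\frac{\mathbf e}{\nu(X)}dt,\qquad d\Theta=(\beta S_\lambda+\omega^{\rm ctrl})\,dt+\sqrt{2D}\,\chi\,dW,\\ S_\lambda=\mathbf e^\perp\cdot\nabla\log(K*\phi)(X+\lambda\mathbf e).\end{gathered}\tag{2}$$

The kernel $K$ represents body size. It is a $C^\infty$, radial, nonincreasing probability density of compact support. The gain is $\beta>0$, and $\lambda$ is the look-ahead distance of Ref. [6]. Agents mark at a rate $q(\nu)>0$, and a steady flux $1/2$ travels in each direction. Thus

$$\mathcal D(x)=\tfrac12\sum_\pm\mathbb E\int K(x-X^\pm)\,q(\nu(X^\pm))\,dt,\tag{3}$$

integrated over one passage along the trail. We study two rules.

- **Optimizers** have $\lambda=D=0$ and $q=1$. They use the extremal of $\int[\nu+\frac\gamma2(\omega^{\rm ctrl})^2]\,d\ell$ that stays near the trail. This is the loop of Ref. [5] with finite body size and free path length, and with the noise removed at fixed $\gamma>0$.
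- **Followers** have $\omega^{\rm ctrl}=0$ and $\lambda>0$. The factor $\chi$ is a fixed smooth cutoff function of $(S_0^2+S_\lambda^2)/r^2$, equal to $1$ near zero and to $0$ beyond $1$. Noise is therefore switched off when the steering signal is large, which prevents U-turns.

The End Matter shows that the steady traffic is well defined in both cases.

***Admissible rules.*** The general results use only three properties of $\mathcal D$. The slowness is $C^\infty$ with bounded derivatives and lies inside a compact interval $I\subset(0,\infty)$. Elsewhere, "smooth" refers to a fixed, sufficiently large number of derivatives.

A rule comes with bounded even profiles $U_c(y)$, $c\in I$, and constants $\delta,\alpha,R,m,C$. Let $\Gamma$ be a properly embedded curve without endpoints, of reach at least $1/\delta$. We call $(\phi,\nu)$ a *trail along* $\Gamma$ if

$$\sup|\phi-U_\nu(\operatorname{dist}(\cdot,\Gamma))|<\delta,\qquad \sup|\nabla^j\nu|<\delta\quad(1\le j\le m).$$

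We allow several components, so that a flat torus is covered by periodicity. The size of a perturbation $f=(v,\tilde\nu)$ as seen from $x$ is

$$|f|_x=\sup_{x'}e^{-\alpha|x-x'|}\sum_{j\le m}\big(|\nabla^jK*v|+|\nabla^j\tilde\nu|\big)(x').$$

A map $\mathcal D$ defined on trails is *admissible* if it satisfies the following conditions.

**(H1) Locality.** The deposit vanishes farther than $R$ from $\Gamma$. If two trails agree on a disc of radius $\varrho$, their deposits at its center differ by at most $Ce^{-\alpha\varrho}$. The map is smooth, and its derivatives, including order $j=0$, obey
$$|\nabla^i\mathcal D^{(j)}[f_1,\dots,f_j](x)|\le C|f_1|_x\cdots|f_j|_x.$$

**(H2) Isotropy.** The map commutes with translations, rotations and reflections.

**(H3) Stable straight trails.** For $\nu\equiv c$, the field $U_c(y)$ is a nonconstant steady state, smooth in $c$. Let $L_c$ be the linearization of (1) there. Let $L_c(\xi)$ be its action on $e^{i\xi s}v(y)$, with $v\in L^2(\mathbb R)$ and $s$ the coordinate along the trail. For real $\xi$, the spectrum lies in $\operatorname{Re}z<0$, except for an algebraically simple eigenvalue $0$ at $\xi=0$. That eigenvalue continues as $z(\xi)=-a(c)\xi^2+o(\xi^2)$, with $a(c)>0$.

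The null vector is the translation mode $g_c=-U_c'$. Let $g_c^*$ be the adjoint null vector with $\langle g_c^*,g_c\rangle=1$. We define the **index** of the rule, up to a constant factor, by

$$\frac{n'(c)}{n(c)}=\frac{b(c)}{a(c)},\qquad b(c)=-\big\langle g_c^*,\partial_\nu\mathcal D[y]\big\rangle.\tag{4}$$

Here $\partial_\nu\mathcal D[y]$ is the response of the straight trail's deposit to a unit transverse gradient of slowness.

***Trail motion.*** Let the slowness be $\nu(\varepsilon x)$, where $\varepsilon$ is the ratio of trail width to landscape size. A macroscopic curve $\Gamma$ defines the field

$$U_\Gamma(x)=U_{\nu(\varepsilon x)}\big(\operatorname{dist}(x,\Gamma/\varepsilon)\big).$$

We write $N$ for its unit normal and $\kappa N$ for its curvature vector.

**Theorem 1.** *Let the rule be admissible. Let $\Gamma_T$, $0\le T\le T_0$, be a smooth family of closed embedded curves in the plane or a flat torus, with normal velocity*

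$$V=a(\nu)\big(\kappa-N\cdot\nabla\log n(\nu)\big).\tag{5}$$

*Fix $C_0$, and suppose that $|\nabla\phi_0|\le C_0$ and $|\phi_0|\le C_0e^{-\operatorname{dist}(x,\Gamma_0/\varepsilon)/2}$. Suppose also that $\varepsilon$ and $E_0=\|\phi_0-U_{\Gamma_0}\|_{L^2}$ are sufficiently small.*

*(i) The solution of (1) remains a trail for $t\le T_0/\varepsilon^2$, and*

$$\|\phi(t)-U_{\Gamma_{\varepsilon^2t}}\|_{L^2}\le C(E_0+\sqrt\varepsilon).$$

*(ii) Suppose that the flow stays smooth and embedded for all $T$, and converges smoothly to an embedded geodesic $\Gamma_*$ of $n\,d\ell$ with positive definite second variation. Then $\phi$ remains a trail forever, and*

$$\limsup_{t\to\infty}\|\phi(t)-U_{\Gamma_*}\|_{L^2}\le C\sqrt\varepsilon.$$

*The constant $C$ and the threshold on $E_0$ do not depend on $\varepsilon$.*

The norms are in microscopic units. For $E_0=0$, the theorem locates the trail to a vanishing fraction of its width while it travels a distance of order $1/\varepsilon$ widths.

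Equation (5) is a gradient flow, since $\frac d{dT}\int n\,d\ell=-\int(n/a)V^2d\ell$. Where the medium is layered, its steady curves conserve $n\sin\theta$, with $\theta$ the angle to the normal of the layers. Snell's law therefore holds across graded interfaces of any contrast within $I$.

***Refraction at an abrupt interface.*** The same index governs interfaces that are no wider than the trail. Let $\zeta\in C^\infty$ be odd and equal to $\pm1$ near $\pm\infty$. An example is a step averaged over the body. Set

$$\nu(x)=c+\mu\,\zeta(x\cdot\mathbf m),\qquad \mathbf m=(\cos\theta,\sin\theta),\quad|\theta|<\pi/2.$$

**Theorem 2.** *Fix an admissible rule and $c,\zeta,\theta$. For small $\mu$, Eq. (1) has a steady trail asymptotic to two straight trails. Their angles $\theta_\pm$ to $\mathbf m$ have mean $\theta$ and satisfy*

$$n(c+\mu)\sin\theta_+-n(c-\mu)\sin\theta_-=O(\mu^3).$$

***The index of the optimizers.*** The body enters through the function

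$$\Lambda(z,\xi)=\frac1{\mathcal Z}\int\frac{p^2\hat K(\xi,p)^2}{z+1+\xi^2+p^2}\,dp,\tag{6}$$

normalized by $\Lambda(0,0)=1$. Its expansion $\Lambda=1-\tau z-\frac12\sigma^2\xi^2+\cdots$ defines a response time $\tau>0$ and a sensed trail width $\sigma>0$.

**Theorem 3.** *If $\gamma\beta\le\sigma^2\nu^2$ on $I$, the optimizers are admissible, and*

$$\frac{d\log n}{d\log\nu}=\left[1+\frac{\gamma\beta(\beta\nu-2)}{2\sigma^2\nu^2}\right]^{-1}.\tag{7}$$

*In particular, $n$ is proportional to $\nu$ on no interval.*

The correction has two sources. The pheromone ridge lies on the inside of a bend, and a turning agent runs on the outside of the ridge. Neither effect involves the gradient of $\nu$, and they cancel only at $\beta\nu=2$.

Fermat's index is recovered as $\gamma\to0$, but the discrepancy need not be small. At $\gamma\beta=\sigma^2\nu^2$, the right side of (7) is $2/(\beta\nu)$. For $\beta c\ne2$ and $\theta\neq0$, the trails of Theorem 2 violate $\nu_1\sin\theta_1=\nu_2\sin\theta_2$ at first order in the contrast.

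***Least time without optimization.*** A follower has no clock or memory, and feels the slowness only where it stands.

**Theorem 4.** *Suppose that $\beta\nu\lambda^2\ge2\sigma^2$ on $I$, and fix a sufficiently small $r$. There is $D_0>0$ such that the followers are admissible for all $0\le D<D_0$ and every smooth $q>0$. Moreover $b=b_0-b_1q'/q$, where $a,b_0,b_1$ do not depend on $q$ and*

$$a=\frac1\tau\Big[\frac{\sigma^2+\lambda^2}2-\frac{\sigma^2}{\beta\nu}\Big]+O(D),\qquad b_0=O(D),\qquad b_1=\frac{D\sigma^4}{\tau\beta^2\lambda\nu}+O(D^2).\tag{8}$$

*For $D=0$ the index is constant. For $0<D<D_0$, any prescribed smooth $n>0$ is the index of the marking rule*

$$\frac{q'}q=\frac{b_0-a\,n'/n}{b_1}.\tag{9}$$

With $n=\nu$, the limiting flow (5) descends the travel time exactly. Noise spreads the agents across the trail, those on the faster side mark more, and the ridge moves toward them. Other choices of $q$ make $n$ decrease with $\nu$, so that the trail detours into slow ground.

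***Discussion.*** A constant ratio of sines is not in itself evidence that a colony optimizes time. The test is whether that ratio equals the ratio of speeds. Theorem 4 predicts that changing how marking depends on the substrate, at fixed walking speeds, changes the refraction and can reverse it.

The results have several limits. Steady mean-field traffic is assumed rather than derived from a finite colony. The trails are closed or infinite, so the ends at a nest and a food source are not treated. The geodesic reached in Theorem 1 need only be a local minimizer, and abrupt interfaces of large contrast remain open. Finally, the rule (9) is tuned, and Fermat's index requires $|q'/q|$ of order $1/D$.

## End Matter

### Consequences of locality

Constants are independent of $\varepsilon$ and uniform in $c$. "Negligible" means smaller than every power of $\varepsilon$. We may assume $\alpha\le1/4$, and we put $\alpha_1=\alpha/20$ and $\varrho=\varepsilon^{-1/4}$.

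By (H1), the derivatives of $\mathcal D$ extend to arguments of polynomial growth. Taylor's formula for $\mathcal D(x)$ also applies to families of trails whose parameter derivatives grow polynomially. To see this, cut off the increment outside a disc about $x$ whose radius is a small negative power of the change in the parameter. The increment becomes uniformly small, and the deposit at $x$ changes by less than every power.

We have $L_c=\Delta-1+A_c$. The norm $|v|_x$ is controlled by weighted negative Sobolev norms of every order. Hence $A_c$ has a smooth kernel that decays like $e^{-\alpha|x-x'|}$ and vanishes for $|y|>R$. It follows that $A_c(\xi)$ is compact, and is bounded and analytic for $|\operatorname{Im}\xi|\le\alpha/2$.

By (H2), $L_c(\xi)$ is even in $\xi$, is real for real $\xi$, and preserves parity in $y$. The functions $g_c$ and $g_c^*$ are therefore odd. Their equations show that they decay exponentially, as does $U_c$, together with their derivatives.

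Fix a time $t_*$. Expanding $e^{tL_c}$ about the heat semigroup gives two bounds.

- The kernel of $e^{t_*L_c}$ and its first derivatives in $x,x',c$ are $O(e^{-\alpha|x-x'|/2})$.
- For $t\le t_*$, $e^{tL_c}$ maps $L^2$ to $H^{7/4}$ with norm $O(t^{-7/8})$. The same holds with a weight $e^{-\alpha'|s|}$, $0\le\alpha'\le\alpha/2$.

Functions in $H^{7/4}$ and their gradients have $L^2$ traces on lines.

Finally, suppose that $\phi$ is a trail along a curve moving at speed $O(\varepsilon)$. The deposit is bounded and supported near the curve. Also, $e^{t(\Delta-1)}$ multiplies the weight $e^{-\operatorname{dist}/2}$ by at most $Ce^{-t/2}$. Duhamel's formula then gives, uniformly in time,

$$|\phi|\le Ce^{-\operatorname{dist}/2},\qquad|\nabla\phi|\le C.\tag{A.1}$$

### An approximate curved trail

Let $d(\bar x,T)$ be the signed distance to $\Gamma_T$. Extend $N=\nabla d$, $\kappa=-\Delta d$ and $V=-\partial_Td$ off the curve. Define the odd functions

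$$F_1=L_c(\tfrac12s^2g_c)\big|_{s=0}=-\tfrac12L_c''(0)g_c,\qquad F_2=L_c(0)(y\,\partial_cU_c)+\partial_\nu\mathcal D[y].$$

Since $L_c'(0)=0$, eigenvalue perturbation gives $\langle g_c^*,F_1\rangle=a$. By (4), $\langle g_c^*,F_2\rangle=-b$. We can therefore solve

$$L_c(0)W_1=ag_c-F_1,\qquad L_c(0)W_2=-bg_c-F_2$$

for odd, exponentially decaying functions $W_i(y,c)$ orthogonal to $g_c^*$. For a constant $|h|\le1$, set

$$\Phi^h=U_\nu(Y)+\varepsilon\big[\kappa W_1(Y,\nu)+\partial_N\nu\,W_2(Y,\nu)\big],\qquad Y=d/\varepsilon-h.$$

The coefficients are evaluated at $(\varepsilon x,\varepsilon^2t)$. We cut this field off beyond $|Y|=5\varrho$, at negligible cost. Its residual is

$$\mathcal R^h=(\partial_t-\Delta+1)\Phi^h-\mathcal D[\Phi^h,\nu].$$

**Lemma 1.** *Take Cartesian coordinates $(s,y)$ tangent and normal to the curve $Y=0$ at one of its points. For $|x|\le4\varrho$, and during the following time $t_*$,*

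$$\mathcal R^h=\varepsilon^2\mathcal R_2(y)+O\big((\varepsilon^3+\varepsilon^2|h|)(1+s^2)e^{-|y|/4}\big),$$

*where $\mathcal R_2$ is even and decays exponentially.*

*Proof.* Hold the macroscopic base point $\bar x_0$ fixed, so that $Y=[d(\bar x_0+\varepsilon x)-d(\bar x_0)]/\varepsilon$. Expand the residual in $\varepsilon$ on the line $s=0$. The zeroth coefficient vanishes by (H3).

With $c=\nu(\bar x_0)$, the first-order part of $\Phi^h$ is

$$\tfrac12\kappa s^2g_c+(y\,\partial_N\nu+s\,\partial_s\nu)\,\partial_cU_c+\kappa W_1+\partial_N\nu\,W_2.$$

The terms in $\partial_s\nu$ contribute nothing on $s=0$, by reflection. The first coefficient of the residual is thus

$$(V-a\kappa+b\,\partial_N\nu)(\bar x_0)\,g_c.$$

This is $O(\varepsilon|h|)$ by (5), because $d(\bar x_0)=\varepsilon h$.

The substitution $(\varepsilon,x)\mapsto(-\varepsilon,-x)$ reverses $Y$. It leaves $\nu$, $\Phi^h$ and $\partial_t\Phi^h$ unchanged, since $U_c$ is even and the $W_i$ are odd. By (H2) it leaves the residual unchanged, so the second coefficient is even in $y$. The remainder is $O(\varepsilon^3e^{-|y|/2})$.

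Apply this on every normal line meeting the disc. The base point, the time $T$ and $Y-y$ vary by $O(\varepsilon(1+|x|^2))$, and the second coefficient is Lipschitz in these variables. ∎

### Linear dissipation

Let $Q_c=1-g_c\langle g_c^*,\cdot\rangle$. For $u=(h(s),w(s,y))$, define

$$M_cu=\big(\langle g_c^*,v\rangle,\;Q_cv\big),\qquad v=e^{t_*L_c}(hg_c+Q_cw).$$

Let $P(h,w)=(h,0)$, and let $B$ be the Fourier multiplier $\operatorname{diag}\big(i\xi/(1+i\xi),1\big)$. Unmarked norms are in $L^2$, with $s$ on a circle of length of order $1/\varepsilon$.

**Lemma 2.** *There is a choice of $t_*$ with the following property. If $|c'(s)|\le C\varepsilon$ and $(\mathcal Mu)(s)=(M_{c(s)}u)(s)$, then*

$$\|\mathcal Mu\|^2\le(1+C\varepsilon^2)\|u\|^2-\tfrac14\|Bu\|^2.$$

*Proof.* First let $c$ be constant. Near $\xi=0$, the spectral projection of $z(\xi)$ is within $O(\xi^2)$ of its value at zero. The rest of the semigroup decays exponentially. Hence, for some $\alpha'>0$,

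$$|M_c(\xi)u|^2\le e^{-a\xi^2t_*}|h|^2+Ce^{-\alpha't_*}|w|^2+C\xi^2|u|^2,$$

with $C$ independent of $t_*$.

Choose a small $\xi_1$ with $(C+1)\xi_1^2\le1/4$. For large $t_*$, concavity in $\xi^2$ gives $1-e^{-a\xi^2t_*}\ge(C+1)\xi^2$ on $|\xi|\le\xi_1$. On $|\xi|\ge\xi_1$ the whole semigroup decays uniformly. This follows from (H3) and compactness for bounded $\xi$, and from the term $-\xi^2$ for large $\xi$. For large $t_*$ we obtain

$$\|M_cu\|^2\le\|u\|^2-\tfrac12\|Bu\|^2.$$

Next, the entries of $M_c(\xi)-P$ other than the $ww$ entry are $O(\xi^2)$. Integrating their kernels gives $M_c=P+B\tilde M_cB$. Here $\tilde M_c$ is convolution with an exponentially decaying operator-valued measure, Lipschitz in $c$. Commuting the outer $B$ with the dependence on $c(s)$ costs $O(\varepsilon)$. If $\sup|c-c_0|\le\delta_1$, it follows that

$$\mathcal Mu=M_{c_0}u+B\,O(\delta_1)Bu+O(\varepsilon)Bu.$$

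Since $\|B^*M_{c_0}u\|\le C\|Bu\|$, we get

$$\|\mathcal Mu\|^2\le\|u\|^2-(\tfrac12-C\delta_1)\|Bu\|^2+C\varepsilon\|u\|\|Bu\|.$$

This proves the lemma when the oscillation of $c$ is below a small fixed $\delta_1$.

In general we use IMS localization. Take a partition $\sum\chi_j^2=1$ on a scale that is a small multiple of $\delta_1/\varepsilon$, and put $\mathcal H=\mathcal M^*\mathcal M+\frac14B^*B$. The operator $\mathcal H-\sum\chi_j\mathcal H\chi_j$ has kernel

$$\tfrac12\mathcal H(s,s')\sum_j\big(\chi_j(s)-\chi_j(s')\big)^2,$$

and hence norm $O(\varepsilon^2)$. The previous case applies to each $\chi_j\mathcal H\chi_j$, after a modification of $c$ far from the support of $\chi_j$ whose effect is negligible. ∎

### Convergence to the curvature flow

We prove Theorem 1(i). In microscopic normal coordinates about the reference curve, define $u=(h,w)$ by

$$w(s,y)=(\phi-\Phi^{h(s)})(s,y+h(s)),\qquad\langle g^*_{c(s)},w(s,\cdot)\rangle=0.$$

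Here $c(s)$ is the slowness on the curve, and $w$ is set to zero for $|y|>\varrho$.

After an integration by parts, the $h$-derivative of the constraint is $-1+O(\varepsilon+\|\phi-\Phi^h\|_\infty)$. So there is a unique small solution $h(s)$. The norms $\|u\|$ and $\|\phi-\Phi^0\|$ are comparable, up to negligible terms.

By (A.1), $\|\phi-\Phi^0\|_\infty\le C\|\phi-\Phi^0\|^{1/2}$. Together with the decay in (A.1), this makes $\sup_s|u(s)|$ small whenever $\|u\|$ is small. Over a time $t_*$, (H1), Lemma 1 and Gronwall's inequality bound $\|\phi-\Phi^0\|$ by $C(\|u\|+\varepsilon^{3/2})$. The solution therefore continues as a trail throughout such a step.

Let $u^+$ be the state after the step, with points of the curve transported along normals. Put

$$G(s)^2=\int e^{-2\alpha_1|s-s'|}\Big(|h(s')-h(s)|^2+\|w(s',\cdot)\|^2\Big)ds'.$$

Then $\|G\|\le C\|Bu\|$ by Plancherel's theorem. Also $|\mathcal Mu-Pu|\le CG$, because $M_c$ fixes the constant states $(h,0)$.

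**Lemma 3.** *If $\|u\|$ is small, then $u^+=\mathcal Mu+f$ with $f=(f_1,f_2)$, where pointwise in $s$*

$$|f_1|\le C(G^2+\varepsilon G+\varepsilon^2|h|+\varepsilon^3),\qquad\|f_2\|_{L^2_y}\le C(G^2+\sqrt\varepsilon\,G+\varepsilon^2).$$

*Proof.* Fix $s_0$, and write $h_0=h(s_0)$, $c=c(s_0)$, $G=G(s_0)$ and $\tilde G=G+\varepsilon^2$. We compare $\phi$ with the parallel trail $\Phi^{h_0}$, in the Cartesian frame of Lemma 1 centered at $(s_0,h_0)$. Between radii $3\varrho$ and $4\varrho$, interpolate both fields and $\nu$ to the straight trail. By (H1) and (A.1), the effect on the segment $s=0$, $|y|\le\varrho$ is negligible.

*Evolution.* The difference $v=\phi-\Phi^{h_0}$ solves $\partial_tv=L_cv+\mathcal N-\mathcal R^{h_0}$. The term $\mathcal N$ is supported in $|y|\le R$ and satisfies

$$|\mathcal N|\le C|v|_x,\qquad|\mathcal N|\le C\big(\varepsilon(1+s^2)+|v|_x\big)|v|_x.$$

At time zero, consider the point with normal coordinates $(s,y+h(s))$. Its Cartesian coordinates are

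$$(s-s_0,y)+O\big(|h-h_0|+\varepsilon(1+|x|^2)\big),\tag{A.2}$$

and the area element is $[1+O(\varepsilon(1+|y|))]\,ds\,dy$. At this point

$$v(0)=(h-h_0)g_c+w+O\big((\varepsilon+|h-h_0|)|h-h_0|e^{-|y|/2}\big).\tag{A.3}$$

Gronwall's inequality and the first bound on $\mathcal N$ give $\|e^{-\alpha_1|s|}v(t)\|\le C\tilde G$. The second bound then gives $|\mathcal N|\le C(\varepsilon\tilde G+\tilde G^2)e^{3\alpha_1|s|}$. In $H^{7/4}$ with weight $e^{-4\alpha_1|s|}$, Duhamel's formula reads

$$v(t_*)=e^{t_*L_c}v(0)-\varepsilon^2\int_0^{t_*}e^{tL_c}\mathcal R_2\,dt+O(G^2+\varepsilon G+\varepsilon^2|h_0|+\varepsilon^3).$$

The middle term is even in $y$, so $g_c^*$ annihilates it.

*The linear term.* Insert (A.2) and (A.3), and use the Lipschitz bound on the kernel. On the segment, this replaces $e^{t_*L_c}v(0)$ by $e^{t_*L_c}[(h-h_0)g_c+w]$. The error in $L^2_y$ is $O(G^2+\varepsilon\varrho^2G)$, and $\varepsilon\varrho^2=\sqrt\varepsilon$. Against the exponentially decaying $g_c^*$, the error is only $O(G^2+\varepsilon G)$. Replacing $w$ by $Q_cw$ costs a further $O(\varepsilon G)$, since $Q_{c(s)}w(s)=w(s)$.

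*The new decomposition.* During the step the normal segment moves by $O(\varepsilon)$, which changes the trace of $v$ by $O(\varepsilon\tilde G)$. That trace is $O(\tilde G)$ in $H^1_y$. The constraint therefore gives

$$h^+-h_0=\langle g_c^*,v(t_*)\rangle+O(\varepsilon\tilde G+\tilde G^2),\qquad w^+=Q_cv(t_*)+O(\varepsilon\tilde G+\tilde G^2).$$

Since $e^{t_*L_c}g_c=g_c$, these are the claimed formulas. ∎

The remainder changes the squared norm by at most

$$C\int\big(|h||f_1|+G|f|+|f|^2\big)\,ds.$$

The terms $|h|G^2$, $G^3$ and $\sqrt\varepsilon\,G^2$ are small multiples of $G^2$. By Young's inequality, the others are bounded by a small multiple of $G^2$ plus $C(\varepsilon^2h^2+\varepsilon^4)$. The curve has length $O(1/\varepsilon)$, and its arclength element changes by a factor $1+O(\varepsilon^2)$. Lemma 2 thus yields

$$\|u^+\|^2\le(1+C\varepsilon^2)\|u\|^2-\tfrac18\|Bu\|^2+C\varepsilon^3.\tag{A.4}$$

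Initially $\|u\|\le C(E_0+\sqrt\varepsilon)$. Over $O(\varepsilon^{-2})$ steps, (A.4) preserves this bound with a larger constant. For small $E_0$ and $\varepsilon$, it also preserves the smallness assumed at each step. This proves (i). ∎

### Convergence for all time

We prove Theorem 1(ii). Write nearby curves as normal graphs over $\Gamma_*$, and let $|\Gamma|$ be a fixed high Hölder norm of the graph. Equation (5) is then quasilinear parabolic, and the positive second variation makes its linearization exponentially stable.

By the principle of linearized stability [15], small graphs stay small and decay exponentially. Choose $T_1$ so that their norm is at least halved at all times $T\ge T_1$. The constants in (A.4) are uniform over these flows.

By (i), we may start near $\Gamma_*$ with $E=\|\phi-U_\Gamma\|+\sqrt\varepsilon$ small. Summing (A.4), we find a step with macroscopic time in $[T_1,2T_1]$ at which

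$$\|u\|\le CE,\qquad\|Bu\|\le C\varepsilon E.$$

Let $h_j$ be the part of $h$ with frequencies $|\xi|\le j\varepsilon$, where $j$ is a large fixed number. Then $\|h-h_j\|+\|w\|\le CE/j$.

Displace the reference curve by $h_j$, and call the result $\Gamma'$. Since $h_j$ has $O(j)$ modes, this changes the macroscopic norm by at most $C_j\varepsilon^{3/2}E$. The new error is at most $CE/j+C\sqrt\varepsilon$. For large $j$, therefore,

$$E'\le\tfrac12E+C\sqrt\varepsilon,\qquad|\Gamma'|\le\tfrac12|\Gamma|+C\varepsilon^{3/2}E.$$

We can restart indefinitely, since (A.1) is uniform in time. Eventually $E=O(\sqrt\varepsilon)$ and $|\Gamma|=O(\varepsilon^2)$. The latter gives $\|U_\Gamma-U_{\Gamma_*}\|=O(\sqrt\varepsilon)$, and (i) covers the times between restarts. ∎

### The abrupt interface

We prove Theorem 2. Let $j_0\in C^\infty$ be odd and equal to the sign function outside $[-1,1]$. Put $j=j_0(s/\sqrt{1+y^2})$. For a small bend $\vartheta$ and a small offset $y_0$, the map

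$$\Psi(x)=\operatorname{Rot}(\vartheta j/2)\,x+(0,y_0j/2)$$

is a diffeomorphism, rigid on each of the regions $\pm s\ge\sqrt{1+y^2}$. We seek a steady state of the form

$$\phi\circ\Psi=U_{c+\mu j_0(s)}(y)+v,\qquad\cosh(\alpha's)\,v\in H^2,$$

with $\alpha'>0$ small. Let $\mathcal F(v,\vartheta,y_0,\mu)=(\Delta\phi-\phi+\mathcal D)\circ\Psi$.

*Smoothness.* The pulled-back Laplacian has bounded coefficients, smooth in the parameters, and equals $\Delta$ in the rigid regions. Outside those regions the profile is exponentially small in $|x|$.

For large $\pm s$, after a rigid motion, the trail agrees with $(U_{c\pm\mu}+v,c\pm\mu)$ on a disc of radius proportional to $|s|$. By (H1), the two deposits differ by an exponentially small amount. The parameter derivatives of this difference are polynomially bounded, so by interpolation they too are exponentially small. Hence $\mathcal F$ is $C^3$ with values in $L^2$ weighted by $\cosh(\alpha's)$.

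*Invertibility.* At the origin, the derivative in the first three variables is

$$(v,\vartheta,y_0)\mapsto L_c\big[v+\tfrac12(\vartheta s+y_0)\,j\,g_c\big].$$

By (H3) and evenness in $\xi$, in a strip about the real axis

$$L_c(\xi)^{-1}=-\frac{g_c\langle g_c^*,\cdot\rangle}{a\xi^2}+\text{an analytic function}.$$

So $L_c$ is injective on the weighted space. Its range consists of the $f$ for which the two moments $\int\langle g_c^*,f\rangle ds$ and $\int s\langle g_c^*,f\rangle ds$ vanish.

We may replace $j$ by $j_0(s)$, absorbing the difference into $v$. Since $\langle g_c^*,L_c(\xi)g_c\rangle=-a\xi^2+O(\xi^4)$, the bend and the offset contribute the moments $(a\vartheta,-ay_0)$. The derivative is therefore invertible. The implicit function theorem gives a locally unique $C^3$ branch of solutions parametrized by $\mu$.

*The angle.* The reflection $x\mapsto-x$ sends $(\vartheta,\mu)$ to $(-\vartheta,-\mu)$. By uniqueness, $\vartheta(\mu)$ is odd.

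Differentiate $\mathcal F=0$ at $\mu=0$, pair with $g_c^*$, and integrate in $s$. Terms even in $y$ drop out, and

$$\int\big[\zeta(x\cdot\mathbf m)-\zeta(s\cos\theta)\big]ds=2y\tan\theta.$$

Translation invariance in $s$ and (4) give $a\,\vartheta'(0)-2b\tan\theta=0$. Thus

$$\vartheta=2\mu\,(n'/n)\tan\theta+O(\mu^3).$$

Substituting $\theta_\pm=\theta\mp\vartheta/2$ proves the theorem. ∎

### Steady traffic of the agents

We now verify (H1) and (H2) for the two rules. Let $\bar K(y)=\int K\,ds$. Without noise, the straight profile is

$$U_c=c\,q(c)(1-\partial_y^2)^{-1}\bar K.$$

The function $\mathcal K=(1-\Delta)^{-1}K*K$ is radially nonincreasing. The function $\Lambda(0,\xi)$ is the Fourier transform of the probability density proportional to

$$-\partial_y^2\mathcal K(s,0)=-\mathcal K'(|s|)/|s|.$$

Hence $0<\Lambda(0,\xi)<1$ for $\xi\ne0$. Computing the variance of this density by parts gives $(\log K*U_c)''(0)=-1/\sigma^2$. We put $k=\beta\nu/\sigma^2$ and $\eta=\sqrt{2D}$.

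Use normal coordinates along $\Gamma$, with $s$ increasing in the direction of travel. Let $\psi$ be the heading relative to the tangent, and let $J=dt/ds=\nu(1-\kappa y)/\cos\psi$. A time change turns (2) into

$$dy=(1-\kappa y)\tan\psi\,ds,\qquad d\psi=\big[J(\beta S_\lambda+\omega^{\rm ctrl})-\kappa\big]ds+\eta\sqrt J\,\chi\,dW.$$

For optimizers, append the two Pontryagin costates and eliminate $\omega^{\rm ctrl}$. In both cases the state $Z$ obeys

$$dZ=[\mathsf A(s)Z+\mathsf f(Z,s)]\,ds+\eta\,\Sigma(Z,s)\,dW,$$

where $\mathsf A$ is the linearization about the noiseless straight trail at the local slowness. We have $|\mathsf f|\le C(|Z|^2+\delta')$ and $|\partial_Z\mathsf f|\le C(|Z|+\delta')$. Here $\delta'$ measures the local deviation of $\kappa$, $\nu$ and $\nabla\log K*\phi$ from that trail. These constants do not involve $q$.

The characteristic polynomial of $\mathsf A$ is $x^2+k\lambda x+k$ for followers, and $(x^2+k)^2-\nu^3x^2/\gamma$ for optimizers. The first is stable, and the second has no imaginary root. A bounded matrix function whose spectrum stays uniformly off the imaginary axis has an exponential dichotomy if its derivative is small enough [16]. So $\partial_s-\mathsf A$ has a Green function with $|\mathsf E(s,s')|\le Ce^{-2\alpha_0|s-s'|}$, and it is causal for followers.

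Cut off $\mathsf f$ and $\Sigma$ between the radii $r_1$ and $2r_1$, and consider

$$Z(s)=\int\mathsf E(s,s')\,\mathsf f\,ds'+\eta\int_{-\infty}^s\mathsf E(s,s')\,\Sigma\,dW.\tag{A.5}$$

Fix a large $p_0$. Choose $r_1$ small, then $r\ll r_1$, and then $\delta',|\eta|\ll r$. By the Burkholder–Davis–Gundy inequality, (A.5) is a contraction on adapted processes in each of the norms

$$\sup_se^{-\alpha'|s-s_0|}\|Z(s)\|_{L^p},\qquad0\le\alpha'\le\alpha_0,\quad2\le p\le p_0.$$

The cutoff at $r_1$ is never active. For optimizers, $|Z|\le C\delta'$. For followers,

$$S_\lambda=-(y+\lambda\psi)/\sigma^2+O(|Z|^2+\delta'),$$

and likewise for $S_0$, so the noise vanishes for $|Z|\ge Cr$. Outside that ball the motion is deterministic and stable. Solutions started from zero therefore stay in $|Z|\le C'r<r_1$. The fixed point is their limit as the starting point recedes, so it does too.

Thus there is exactly one law of traffic confined to $|Z|\le r_1$. By uniqueness, it is periodic on closed trails, is independent of the choice of $\Gamma$, and satisfies (H2).

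Differentiate (A.5) $j$ times in $(\phi,\nu,\eta)$. The result is a linear equation with the same contraction. Its source is a sum of products of lower derivatives of $Z$ and local values of the perturbations. Take $\alpha=\alpha_0/p_0$ and $m$ large. For $j<p_0/2$, induction and Hölder's inequality give

$$\big\|Z^{(j)}[f_1,\dots,f_j](s)\big\|_{L^{p_0/j}}\le Ce^{j\alpha|s-s_0|}\prod_l|f_l|_{\Gamma(s_0)}.$$

The same argument bounds the Taylor remainders. Inserting these bounds in (3) gives the derivative estimates of (H1).

If two trails agree on a large disc, their agents solve the same equation along an arc through its center. Drive them with the same Brownian motion. The weighted contraction makes the two states exponentially close in the middle of the arc. This completes (H1).

### Stability and computation of the index

First take $D=0$ and $q=1$. A perturbation $v$ of the straight trail moves the sensed ridge by

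$$\bar y[v](s)=\frac{\partial_y(K*v)(s,0)}{|(K*U_c)''(0)|}.$$

The linearized equations for the path, allowing also a perturbation $\mu y$ of the slowness, are

$$\begin{aligned}&y''+k\lambda y'+ky=k\,\bar y(s+\lambda)&&\text{(followers)},\\&(\partial_s^2+k)(y''+ky-k\bar y)-\frac{c^3}\gamma y''=-\frac{c^2\mu}\gamma&&\text{(optimizers)}.\end{aligned}\tag{A.6}$$

The second is the Euler–Lagrange equation of

$$\int\Big[\frac c2y'^2+\mu y+\frac\gamma{2c^2}(y''+ky-k\bar y)^2\Big]ds.$$

Set $\mu=0$ and average over the two directions. The traffic then moves by $H(\xi)$ times the ridge displacement, where respectively

$$H=\operatorname{Re}\frac{ke^{i\lambda\xi}}{k+ik\lambda\xi-\xi^2},\qquad H=\frac{k(k-\xi^2)}{(k-\xi^2)^2+c^3\xi^2/\gamma}.$$

A displacement of the traffic changes the deposit by its convolution in $s$ with $-c\,\partial_yK$. So $A_c(\xi)$ has rank at most one, and the spectrum in $\operatorname{Re}z>-1$ consists of the roots of

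$$H(\xi)\,\Lambda(z,\xi)=1.\tag{A.7}$$

By (6), $\Lambda$ is real only for real $z$, where it is positive and decreasing.

We have $H\le1$ for followers when $k\lambda^2\ge2$, and for optimizers when $c^3/\gamma\ge k$. These are the hypotheses of Theorems 4 and 3. Since $\Lambda(0,\xi)<1$ for $\xi\ne0$, the only root with $\operatorname{Re}z\ge0$ is $z=\xi=0$. It is simple because $\tau>0$. Expanding (A.7) gives

$$\tau a=\frac{\sigma^2}2-\frac1k+\begin{cases}\lambda^2/2&\text{(followers)},\\ c^3/(\gamma k^2)&\text{(optimizers)}.\end{cases}\tag{A.8}$$

This is positive, so (H3) holds.

At $\xi=0$ we have $L_cv=(1-\partial_y^2)(\bar y[v]\,g_c-v)$ and $\bar y[g_c]=1$. Consequently

$$\langle g_c^*,f\rangle=\tau^{-1}\,\bar y\big[(1-\partial_y^2)^{-1}f\big],\qquad\langle g_c^*,-c\bar K'\rangle=1/\tau.\tag{A.9}$$

By (A.6), a unit gradient of slowness displaces the optimizers by $-c^2/(\gamma k^2)$. Hence $\tau b=c^2/(\gamma k^2)=\sigma^4/(\gamma\beta^2)$. Dividing by (A.8) proves Theorem 3. The same gradient does not displace noiseless followers, so for them $b=0$.

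Now restore the noise. The deposit is smooth in $\eta$, and it is even in $\eta$ because $-W$ is also a Brownian motion. At $\eta=0$, its derivative on even functions of $y$ vanishes. The implicit function theorem therefore gives even straight profiles within $O(D)$ of the noiseless ones.

The operator $A_c(\xi)$ and its $\xi$-derivatives also change by $O(D)$, uniformly. Translation invariance keeps $z(0)=0$, and $z$ is even in $\xi$. So (H3) persists, $a$ changes by $O(D)$, and the value $b_0$ of $b$ for $q=1$ is $O(D)$.

The signals are unchanged when $\phi$ is multiplied by a constant. For general $q$, the profile is thus multiplied by $q(c)$, the adjoint vector is divided by $q(c)$, and $L_c$ is unchanged. In particular $D_0$ does not depend on $q$, although $\delta$ does. Differentiating (3) in $\nu$ gives $b=b_0-b_1q'/q$, where

$$b_1=\mathbb E\big[\,y\,J\,\langle g_c^*,\bar K(\cdot-y)\rangle\,\big]$$

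is evaluated on the straight trail with $q=1$.

The inner product is odd in $y$. By (A.9), its slope at zero is $1/(c\tau)+O(D)$. To first order in $\eta$, the coordinate $y$ is the stationary solution of

$$y''+k\lambda y'+ky=\eta\sqrt c\,W',$$

which has variance $Dc/(k^2\lambda)$. Since $b_1$ is smooth and even in $\eta$,

$$b_1=\frac{Dc}{\tau k^2\lambda}+O(D^2).$$

This is (8). For small $D>0$ it is positive throughout $I$, so (9) defines a positive marking rate with $b/a=n'/n$. This proves Theorem 4. ∎
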